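# Channel Fragmentation with Guard Bands – a Threshold for Throughput Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coffman, Robert, Simatos, Tarumi and Zussman proved that fragmentation stays bounded in a saturated spectrum $[0,1]$ whose requests, uniform on $(0,\alpha]$ and with exponential residence times, are spread over the available gaps. Fragments cost nothing in their model. We charge each fragment a guard band of width $g\le\alpha$ and ask how much of the spectrum still carries traffic. We assume that a request is admitted as soon as it fits, and that gaps are scanned in an order chosen without looking at its size, as in Linear, Circular and Largest-First Scan. All such algorithms share one threshold: as $\alpha\to0$, the long-run utilization tends to $1$ if $g/\alpha^2\to0$, and to $0$ if $g/\alpha^2\to\infty$. Guard bands that are negligible next to a request can therefore take over almost the whole spectrum. For $g=\delta\alpha$ with $\delta$ fixed, the utilization is $O(\log\log(1/\alpha)/\log(1/\alpha))$. Refusing to use small gaps raises it to $1-O(\sqrt\delta+\alpha)$.

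## 1. Introduction

A Dynamic Spectrum Access system can serve a request with several non-contiguous pieces of spectrum, so a request never has to wait for a single gap that is large enough. Coffman, Robert, Simatos, Tarumi and Zussman [1] modeled such a system at capacity and proved that its number of fragments has bounded exponential moments. The spectrum in their model is always nearly full of useful traffic, however fragmented it is.

In practice each fragment has a cost. A sub-channel needs a guard band, and a segment in linked-list storage needs a header. The cost is usually small compared with a request, so one might expect a small loss of throughput. This paper asks whether that is so, and shows that almost all of the throughput can be lost.

The reason is as follows. An allocation often leaves behind a gap too narrow to hold a guard band, and this gap is later absorbed by one of its neighbors. Useful bandwidth therefore moves from piece to piece. When enough of it collects in one piece, that piece can be divided in two, and one more guard band appears. Undoing the division requires two neighboring pieces to be free at the same time, which is rare in a full spectrum.

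### Main Results

We keep the model of [1], with requests uniform on $(0,\alpha]$, exponential residence times and a queue that never empties. We add a guard band $g=\delta\alpha$, $0<\delta\le1$, to each fragment. The *utilization* $u$ is the long-run fraction of the spectrum that carries traffic, starting from an empty spectrum.

Consider any algorithm that admits a request as soon as it fits and orders the gaps without looking at the request's size. This covers the three algorithms of [1], as well as randomized and history-dependent ones. We prove (Theorems 1 and 3) that, as $\alpha\to0$,
$$
u\to1\quad\text{if } g/\alpha^2\to0,\qquad\qquad u=O\!\left(\frac1{\log\log(g/\alpha^2)}\right)\quad\text{if } g/\alpha^2\to\infty .
$$
For fixed $\delta$, Theorem 2 improves the second bound to $O(\log\log(1/\alpha)/\log(1/\alpha))$.

Changing the scan order within this class cannot prevent the collapse, but changing the admission rule does. If gaps that would carry at most $\sqrt\delta\,\alpha$ are ignored, then $u\ge(1-3\alpha)/(1+2\sqrt\delta+3\delta)$ (Theorem 4).

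### Related Work

The closest work is [1], which builds on the storage process of Kipnis and Robert [2]. We take two ideas from [1]. One is the balance of fragments plus gaps that yields a version of Knuth's 50% rule [3]. The other is to obtain progress by forcing a short sequence of departures and request sizes. The simulations in [1] show about $\alpha^{-2}$ fragments, which suggests that guard bands begin to matter at $g\approx\alpha^2$. They do not indicate what happens beyond that scale, where guard bands change the dynamics.

Non-contiguous access has been evaluated for frequency-agile radios in [4]. Guard-band overhead has been studied through channel assignment problems [5] and Markov models [6]. A minimum fragment size is a known precaution [1, 7], and Theorem 4 quantifies its effect in our model. Bender et al. [8] determine the worst-case trade-off between memory use and the number of fragments, with no per-fragment space cost. We know of no earlier result showing that utilization vanishes.

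The mechanism resembles compaction in the reversible parking model of Krapivsky and Ben-Naim [9], with guard bands as the cars and useful bandwidth as the space between them. We use this only as an analogy. The proofs below are self-contained.

### Organization of the Paper

Section 2 defines the model. Section 3 counts fragments and gaps and shows that pieces are rarely joined or divided. Section 4 states and proves the threshold results. Section 5 treats the modified admission rule, and Section 6 lists open questions.

## 2. The Model

### System Model

We measure bandwidth in units of the largest request. The spectrum is then $[0,M]$ with $M=1/\alpha\ge4$, the guard band is $\delta\in(0,1]$, and $g/\alpha^2=\delta M$.

The *payload* of an interval of length $x$ is $(x-\delta)^+$. A request of size $U$ is served by a *channel*, which is a set of intervals, called *fragments*, whose positive payloads add up to $U$. A *gap* is a maximal unoccupied interval. It is *open* if it is longer than $\delta$, and a *sliver* otherwise. We write $h$ for the total payload of the gaps.

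The spectrum starts empty, and the first-come-first-served queue never empties. At time $0$ and after each departure there is a *round* of *examinations*. At an examination, the algorithm puts the open gaps in some order, and the size $U$ of the request at the head of the queue is compared with $h$.

- If $U>h$, the request is blocked and the round ends.
- Otherwise it is admitted. It fills the open gaps in order, except that in the last gap it takes only a left-justified fragment of the length it needs. We say that this gap is *cut*, and call what is left of it the *remainder*. The next request is then examined.

For $\delta=0$ this is the model of [1].

### Notation and Probability Model

Sizes are uniform on $(0,1]$, residence times are exponential with mean $1$, and all are independent. The *history* consists of what has happened in the spectrum, the orders chosen, and the outcomes of the examinations.

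**Definition 1.** A *scan rule* chooses each order as a function of the history and of independent randomness.

Linear Scan (by position), Circular Scan (by position, starting from the last cut) and Largest-First Scan are scan rules.

At a departure, each contact between a released fragment and a gap is called an *absorption*. A departure of size $s$ with $k$ absorptions raises $h$ by an amount in $[s,s+k\delta]$. An admission lowers $h$ by an amount in $[U,U+\delta]$.

Given the history, the request being examined is uniform on $(\ell,1]$. At the first examination after a departure, $\ell$ is the value of $h$ just before that departure. At an examination that follows an admission, $\ell=0$.

Let $R$, $F$, $G$ and $V$ be the numbers of channels, fragments, gaps and open gaps, and let $Y$ be the total size of the channels. With $m=M/\delta$, we have $R\le F\le F+V\le m$. Between rounds the spectrum is not empty and $h<1$, so
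$$
M\le Y+\delta F+\delta G+1. \tag{1}
$$
The upper and lower utilizations $\overline u$ and $\underline u$ are the limsup and liminf of $(MT)^{-1}\int_0^T\mathbb E\,Y(t)\,dt$ as $T\to\infty$.

We work along an arbitrary sequence $T\to\infty$, passing to subsequences so that the finitely many limits in each proof exist. We write $\langle X\rangle=\lim T^{-1}\int_0^T\mathbb E X(t)\,dt$. The *rate* of a type of event is the limit of its expected count in $[0,T]$ divided by $T$. A bounded quantity increases and decreases at equal rates. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3. Numbers of Fragments and Gaps

The first lemma shows that throughput is proportional to utilization. It also gives the half of the 50% rule that we need.

**Lemma 1.** *The admission rate is $\lambda=\langle R\rangle=2\langle Y\rangle\le2M$. Absorptions have rate at most $\lambda$, and $\langle G\rangle\le\lambda/2+1$.*

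*Proof.* Channels leave at rate $\langle R\rangle$ and remove payload at rate $\langle Y\rangle$. By Wald's identity, payload is admitted at rate $\lambda/2$. This gives the first claim.

An admission raises $F+G$ by at most one, and each absorption lowers it by one, so absorptions have rate at most $\lambda$. All but at most two of the $2G$ endpoints of gaps touch a fragment, and each fragment is released at rate $1$. Hence $2\langle G\rangle-2\le\lambda$. ∎

**Lemma 2.** *For every $T$, $\mathbb E\,e^{R(T)-4Y(T)}\le C$.*

*Proof.* For $t\le T$ put $\varphi_t(s)=1+e^{t-T}(e^{1-4s}-1)$. Then $\varphi_t\ge e^{-3}$ and $\mathbb E\varphi_t(U)\le1$. Let $\Pi_t$ be the product of $\varphi_t(s)$ over the sizes $s$ of the channels and of the head request.

For a channel, the drift $\partial_t\varphi_t=\varphi_t-1$ cancels the effect of departure at rate $1$. For the head request, $\partial_t\log\varphi_t\le(e-1)e^{t-T}$. Each admission brings in a new independent factor of mean at most $1$. Thus $\mathbb E\Pi_T\le e^{e-1}$, while $\Pi_T\ge e^{-3}e^{R(T)-4Y(T)}$. ∎

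**Lemma 3.** *Let $0<\gamma<1$. At each examination, let $B$ be a set of measure at most $2\gamma^2$ determined by the history. Admissions with $U>1-\gamma$ or $U\in B$ have rate at most $10\gamma M$.*

*Proof.* Admissions with $U>1-\gamma$ have rate $\gamma\lambda$. Any other admission requires $\ell<1-\gamma$, and then $U\in B$ has conditional probability at most $2\gamma$. Examinations have rate $2\lambda$, so the total is at most $5\gamma\lambda$. ∎

**Definition 2.** A *cell* is a fragment or an open gap. Cells are listed from left to right.

- A *split* is a cut whose remainder is open.
- Cells *merge* when a departure joins two or more of them into one gap.
- An *$n$-separation* occurs when an admission uses exactly one of two open gaps that are fewer than $n$ places apart in the list. It is counted once for each such pair.

A cell keeps its identity until it splits or merges. Until then it gains payload only by absorbing slivers, and loses payload only by being cut.

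Two fragments of one channel were placed in different gaps, with a fragment between them, so they are more than $\delta$ apart. Hence a new gap formed from $j$ open gaps, together with slivers and released fragments, contains at most $j+1$ released fragments.

**Proposition 1.** *Suppose $\delta M>1$ and put $\rho=(\delta M)^{-1/4}$. Then $\langle V\rangle$, the rate of splits, and the rate at which cells merge are all at most $C\rho M$. The rate of $n$-separations is at most $Cn\rho M$.*

*Proof.* Call a cell *thin* if its payload is at most $\rho^3\delta$. A departure cannot increase the number of thin cells, and the result of a merge is never thin. An admission increases the number by at most $2$, and only if its last fragment or its remainder is a thin cell.

We bound the rate of these admissions. Fragments are created at rate $\langle F\rangle\le m$, so admissions that use more than $1/(\rho\delta)$ gaps have rate at most $\rho M$. Within the first $\lfloor1/(\rho\delta)\rfloor$ gaps, the sizes that produce a thin last fragment or a thin open remainder have measure at most $2\rho^2$. By Lemma 3 they contribute at most $10\rho M$. Hence thin open gaps merge at rate at most $22\rho M$.

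Since $h<1$, fewer than $1/(\rho^3\delta)=\rho M$ open gaps are not thin. Every open gap merges at rate $1$ or $2$. The total rate $d$ at which open gaps merge therefore satisfies
$$\langle V\rangle\le d\le24\rho M .$$
A merge of $j\ge1$ open gaps involves at most $3j$ cells, so cells merge at rate at most $3d$. Each split adds a cell and only merges remove cells, so splits also have rate at most $3d$.

Finally, call two cells *linked* if they are fewer than $n$ places apart and are either both gaps or both in one channel. Each $n$-separation destroys a link. Links are created in only three ways.

- A fragment is released fewer than $n$ places from an open gap. This creates links at rate at most $2n\langle V\rangle$.
- A split inserts a cell, which has fewer than $2n$ links.
- A merge deletes from the list all but one of the cells involved. Each deletion brings fewer than $n$ new pairs within range.

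The number of links is bounded, so the last claim follows. ∎

## 4. Threshold Results

The following results hold for every scan rule, with constants that do not depend on the rule, on $M$ or on $\delta$.

**Theorem 1.** *If $\delta M\ge16$, then $\overline u\le C/\log\log(\delta M)$.*

**Theorem 2.** *If $M\ge16$, then $\overline u\le C\,\log(\delta^{-1}\log M)/\log M$.*

**Theorem 3.** *If $M\to\infty$ and $\delta M\to0$, then $\underline u\to1$, uniformly over scan rules.*

By (1) and Lemma 1, $\delta\langle F\rangle\ge M-2\langle Y\rangle-2$. So when utilization vanishes, it is the guard bands that fill the spectrum.

For Theorems 1 and 2 we show that a spectrum with much payload would produce more splits, merges or separations than Proposition 1 allows.

### Forcing a Cut

A rule can protect a gap by scanning it first, since a previously blocked request is known to exceed $\ell$. This protection is weak when $\ell$ is small. Call a departure *$\beta$-calm* if $h\le\beta$ just before it.

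**Lemma 4.** *After a $\beta$-calm departure, let distinct open gaps $Q_i$ and numbers $z_i\in[0,1]$ be determined by the history, with $z_i$ at most the payload of $Q_i$. Say that $Q_i$ is* hit *if the first request to use it does so in this round, cuts it, and places payload at most $z_i$ in it. The conditional expected number of hits is at least $\sum_iz_i-\beta$.*

*Proof.* At an examination, let $y_i$ be the payload ahead of $Q_i$ in the order. Condition on the first order, and let $\ell_i$ be the length of $(y_i,y_i+z_i]\cap(0,\ell]$ at the first examination. These sets are disjoint, so $\sum_i\ell_i\le\beta$.

A request with $U\le y_i$ is admitted and leaves $Q_i$ untouched. The round is finite, so there is a first request with $U>y_i$. Conditionally on being that request, its size is uniform on $(\max(y_i,\ell),1]$. It therefore satisfies $U\le y_i+z_i$ with probability at least $z_i-\ell_i$. In that case it is admitted and hits $Q_i$. ∎

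**Lemma 5.** *Let $0<\beta\le1/2$. At a stopping time between rounds, let $\mathcal L$ be a set of at most $n$ channels and let $L\in\mathcal L$. The conditional probability that $L$ is the first of $\mathcal L$ to leave, and leaves $\beta$-calmly within time $1/n$, is at least*
$$\frac{c\beta\,(Y-8n)}{n^2(R+M)} .$$

*Proof.* Restart the clock, and let $R$ and $Y$ denote the initial values. Let $\mathbb P^*$ refer to the *frozen* system, in which the channels of $\mathcal L$ never leave. The probability in question is
$$\pi=\int_0^{1/n}e^{-|\mathcal L|t}\,\mathbb P^*(h(t)\le\beta)\,dt .$$

Call a departure *productive* if an admission follows it. Its round has a first examination that follows an admission and has $h\le1$. From that examination, with probability at least $\beta/2$, the round ends with $h\le\beta$ after at most one more admission. Indeed, if $h\le\beta$, the request is blocked with probability at least $1/2$. If $h>\beta$, it lies in $(h-\beta,h]$ with probability $\beta$, and the next request is then blocked with probability at least $1/2$.

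For $K\ge n$, let $N_K$ count the productive departures by time $1/(2n)$ for which at most $K$ channels are present at that examination. After the outcome just described, the state stays unchanged for an exponential time of rate at most $K+1$. Truncated at $1/(2n)$, this time has mean at least $c/K$. Hence
$$\pi\ge c\beta\,\mathbb E^*N_K/K. \tag{2}$$

Let $S\le Y$ be the total size of the initial channels that leave by time $1/(2n)$. Then $\mathbb E^*S\ge(Y-n)/(3n)$. Consecutive unproductive departures have total size less than $1$, so there are at least $(S-1)/2$ productive ones.

Let $A$ be the number of admissions by that time. The size admitted is at most $M$ plus the size that departs, and the latter has mean at most $M$. Wald's identity gives $\mathbb E^*A\le2(2M+1)\le5M$. With $K=36n(R+M)$, Markov's inequality gives $\mathbb P^*(R+A>K)\le1/(6n)$. Therefore
$$\mathbb E^*N_K\ge\frac12\Big(\frac{Y-n}{3n}-\frac Y{6n}-1\Big)=\frac{Y-8n}{12n},$$
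and (2) completes the proof. ∎

### Proof of Theorem 2

We push the payload of a block of cells to the right, one cell at a time.

**Lemma 6.** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $M\ge96n^2$. Suppose that $Y(t)\ge M/n$, and that $Q_1,\dots,Q_n$ are consecutive cells at time $t$, all fragments, with total payload at least $2\delta$. With conditional probability at least $(\delta/n)^{6n}-7n/M$, one of them splits or merges, or two of them are $n$-separated, during $(t,t+1]$.*

*Proof.* Call any of these outcomes an *incident*. Let $p_i$ be the payloads at time $t$ and put $w=\delta/(4n)$, so that $\sum_i(p_i-2w)>\delta$. Choose $i_0$ just after the last minimum of the partial sums of $p_i-2w$, the empty sum included. Then
$$\sigma_j:=\sum_{i=i_0}^j(p_i-2w)>0\quad(i_0\le j\le n),\qquad\sigma_n>\delta .$$

We run stages $j=i_0,\dots,n$. Unless an incident has occurred, the following will hold at the start of stage $j$:

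- all $n$ cells are fragments;
- $Q_i$ has payload at least $p_i$ for $i\ge j$;
- if $j>i_0$, a sliver of length at least $\sigma_{j-1}$ touches $Q_j$ on its left.

In stage $j$ we require the channel of $Q_j$ to leave before the other channels of these cells, $w$-calmly and within time $1/n$. If none of the cells merges, $Q_j$ becomes a gap of payload at least $\sigma_j+2w$. We then require it to be hit, with $z=2w$. The stage ends with this round.

The remainder has length at least $\sigma_j$, so either the cut is a split or it leaves the required sliver. Any other $Q_i$ released with $Q_j$ must be used by the same request, or an $n$-separation occurs. It is not that request's last gap, so it is filled completely and loses no payload. Thus the three properties persist. At stage $n$ the remainder exceeds $\delta$, and the cut is a split.

If $Y\ge M/(6n)$ at the start of a stage, then $Y-8n\ge M/(12n)$ and $R+M\le2M/\delta$. By Lemmas 4 and 5, the stage succeeds with conditional probability at least $cw^2\delta/n^3$, which is at least $(\delta/n)^6$ for $n\ge n_0$. So with probability at least $(\delta/n)^{6n}$, either an incident occurs or $Y$ falls below $M/(6n)$ by time $t+1$.

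The channels present at $t$ that survive until $t+1$ have total size with mean $Y(t)/e$ and variance at most $Y(t)/4$. By Chebyshev's inequality, the second alternative has probability at most $7/Y(t)\le7n/M$. ∎

To prove the theorem, take
$$n=\left\lfloor\frac{\log M}{100\log(\delta^{-1}\log M)}\right\rfloor .$$
We may assume that $n$ exceeds a large absolute constant, since otherwise the claim is trivial. Then $n\le\log M$, $q:=(\delta/n)^{6n}\ge M^{-0.06}$ and $\rho\le M^{-0.24}$. In particular, Lemma 6 applies and gives probability at least $q/2$.

Divide the cells into consecutive blocks of $n$, with fewer than $n$ left over. Let $W(t)$ count the blocks that consist of fragments and have payload at least $2\delta$. There are at most $m/n$ blocks, and each fragment has payload at most $1$. Hence
$$Y\le2M/n+n\big(1+V+W\,\mathbf 1_{\{Y\ge M/n\}}\big).$$
The first incidents of different blocks involve different cells, so Proposition 1 gives $(q/2)\langle W\mathbf 1_{\{Y\ge M/n\}}\rangle\le Cn\rho M$. Therefore
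$$\langle Y\rangle/M\le2/n+Cn^2\rho/q\le C/n. \qquad∎$$

### Evolution of the Number of Runs

The bound of Lemma 6 is too weak when $\delta$ is very small, because a cell is then typically cut only once in about $1/\delta$ releases. We now let each stage take a time of that order, and count how many groups of cells are at each stage.

Assume $\delta M>1$ and put $\varepsilon=\max(\delta,\rho)$. Note that $\varepsilon\ge1/M$.

**Lemma 7.** *Fix $1\le j\le n$. Give each list of $j$ consecutive cells that are all fragments a weight $z\ge0$, which depends only on their payloads and is at most the payload of the first. Let $Z$ be the total weight and $\zeta=\langle Z\rangle/M$. Say that a list is hit if its first fragment is released without merging and is then hit, with the value $z$. Lists are hit at rate at least*
$$\big(c(\zeta/n)^6-C\varepsilon\big)M .$$

*Proof.* Let $\delta\le\beta\le1/2$. A list keeps its weight until one of its channels leaves. Consider the weight of lists whose first fragment is released $\beta$-calmly. By Lemma 5, it accrues at rate at least
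$$\frac{c\beta}{n^2}\Big\langle\frac{Z(Y-8n)}{R+M}\Big\rangle\ge\frac{c\beta}{n^2}\Big(\frac{\zeta^2M}3-8n\Big).$$
Here we used $Z\le Y\le M$, the Cauchy–Schwarz inequality and $\langle R+M\rangle\le3M$.

Next we bound the rate of $\beta$-calm departures. If the preceding departure was unproductive, its size was at most $\beta$, and such departures have rate $\beta\lambda$. Otherwise the last admission had $U\in[h-2\beta,h]$, and Lemma 3 applies with $\gamma=\sqrt\beta$. The total rate is at most $12\sqrt\beta\,M$.

First fragments that merge remove weight at rate at most $C\rho M$. By Lemma 4, lists are thus hit at rate at least
$$\big(c\beta\zeta^2/n^2-12\beta^{3/2}-C\varepsilon\big)M .$$
Take $\sqrt\beta=c'\zeta^2/n^2$ with $c'$ a small absolute constant. If this $\beta$ is less than $\delta$, then $(\zeta/n)^6\le C\varepsilon$ and the claim is trivial. ∎

Fix $n\ge2$ with $n\varepsilon\le1$, and now put $w=\delta/n$.

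**Definition 3.** For $1\le j\le n$, a *$j$-run* is a list of $j$ consecutive cells with total payload greater than $\delta+jw$. A *$j$-cut* is a cut of the first cell of a $j$-run that places payload at most $w$ in it.

Let $X_j$ be the number of $j$-runs, and put $x_j=\langle X_j\rangle/m\le1$ and $x_0=0$. Let $f_jM$ be the rate of $j$-cuts, so that $f_j\le2$. The next two lemmas show that $j$-runs produce $j$-cuts, and that $j$-cuts produce $(j-1)$-runs.

**Lemma 8.** $x_j\le x_{j-1}+Cn^2(f_j+n\varepsilon)^{1/6}$.

*Proof.* Give weight $w$ to each $j$-run that consists of fragments and whose first payload exceeds $w$, and weight $0$ to other lists. At most $nV$ of the $j$-runs contain an open gap. If the first payload of a $j$-run is at most $w$, then $j\ge2$ and its other cells form a $(j-1)$-run. Hence $\zeta\ge(x_j-x_{j-1})/n-C\varepsilon$.

A hit is a $j$-cut unless another cell of the run merged at that departure or was cut earlier in the round. In the second case that cell was $n$-separated from the first cell. By Proposition 1 these exceptions have rate at most $Cn\rho M$. Lemma 7 now gives $f_j\ge c(\zeta/n)^6-Cn\varepsilon$, and the claim follows. ∎

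**Lemma 9.** $f_j\le Cn(x_{j-1}+n\varepsilon)^{1/3}$.

*Proof.* A $1$-cut is a split, so the case $j=1$ follows from Proposition 1. For $j\ge2$ put
$$\gamma=(x_{j-1}+40n\varepsilon)^{1/3},\qquad\theta=\frac{\gamma^2}{20n\delta}.$$
We may assume $\gamma<1$, and then $\theta\ge2$.

Consider a $j$-cut of $Q_1,\dots,Q_j$ at time $t$ that is not a split. It leaves a sliver between the fragments $Q_1$ and $Q_2$, which belong to different channels. The length of the sliver plus the payload of $Q_2,\dots,Q_j$ exceeds $\delta+(j-1)w$.

Start an *attempt*, which ends at time $t+1+\theta$, or earlier if one of $Q_1,\dots,Q_j$ is cut or merges. The attempt *succeeds* if it lasts its full time and the channel of $Q_2$ leaves before $t+1$ and before the channel of $Q_1$. In that case $Q_2$ absorbs the sliver, and $Q_2,\dots,Q_j$ is a $(j-1)$-run throughout $[t+1,t+1+\theta]$.

Attempts in progress have distinct first cells, and hence distinct second cells. Successes therefore have rate at most
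$$x_{j-1}m/\theta=20n\,x_{j-1}M/\gamma^2\le20n\gamma M. \tag{3}$$

We now bound the success rate from below. The required order of departures has probability $(1-e^{-2})/2>0.4$. Call a cut *ordinary* if it is not a split and $U\le\min(1-\gamma,h-\gamma^2)$.

At an examination, the sizes that give an ordinary cut of a given cell have measure at most $\delta$, because the remainder has length at most $\delta$. If some $v>\ell$ is such a size, then every size in $(v,v+\gamma^2]$ is possible, is admitted, and uses that cell. An ordinary cut of the cell is thus at most $\delta/\gamma^2$ times as likely as a use of it.

A cell must be released between two uses, so during an attempt it is used at most $2+\theta\le2\theta$ times in expectation. An ordinary cut therefore ends the attempt with probability at most $2n\theta\delta/\gamma^2=0.1$.

Other cuts, and merges of cells, have total rate at most $C(\gamma+\rho)M$ by Lemma 3 and Proposition 1. Each ends at most $n$ attempts. Since $\rho\le\gamma$, successes have rate at least $(0.3f_j-Cn\gamma)M$. Comparison with (3) gives $f_j\le Cn\gamma$. ∎

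### Proof of Theorem 1

Put $a_j=x_j+n\varepsilon\le2$. Lemmas 8 and 9 give $a_j\le Cn^3a_{j-1}^{1/18}$. Since $a_0=n\varepsilon$, iteration gives
$$a_n\le Cn^4\,\varepsilon^{18^{-n}} .$$

Let $Z_0$ be the sum of $(p-\delta)^+$ over the payloads $p$ of the fragments. Apply Lemma 7 to single fragments with these weights, taking $n=1$ there. Almost surely every hit is a split, so Proposition 1 gives $\langle Z_0\rangle\le C\varepsilon^{1/6}M$.

Divide the cells into blocks of $n$. A complete block that is not an $n$-run has payload at most $2\delta$, and any block contributes at most $n\delta$ to $Y-Z_0$. Thus $Y\le Z_0+2M/n+n\delta(X_n+1)$, and
$$\overline u\le2/n+Cn^5\varepsilon^{18^{-n}} .$$
For small $\varepsilon$, take $n=\lfloor\frac16\log\log(1/\varepsilon)\rfloor$. Then $\varepsilon^{18^{-n}}\le\exp\big(-\sqrt{\log(1/\varepsilon)}\big)$, so
$$\overline u\le C/\log\log(1/\varepsilon). \tag{4}$$

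We may assume that $\delta M$ is large. If $\delta\le\exp(-\sqrt{\log M})$, then $\log(1/\varepsilon)\ge\frac14\sqrt{\log(\delta M)}$, and (4) proves the theorem. Otherwise Theorem 2 gives the stronger bound $\overline u\le C/\sqrt{\log M}$. ∎

### Proof of Theorem 3

We must exclude the possibility that the system spends much of its time in states with $Y\ll M$, where Lemma 5 is weak. Call the interval $(t,t+1]$ *disturbed* if it contains more than $1/(8\delta)$ absorptions. By Lemma 1, the probability of this, averaged over $t$, is at most $16\delta M$.

**Lemma 10.** *For each $\kappa>0$ there is $c_\kappa>0$, depending only on $\kappa$, with the following property. Suppose that $R(t)\le4Y(t)+\kappa$ and that $L$ is a channel at time $t$. With conditional probability at least $c_\kappa$, either $(t,t+1]$ is disturbed or $L$ leaves $\frac18$-calmly during it.*

*Proof.* Use the frozen system and the notation of the proof of Lemma 5, with $\mathcal L=\{L\}$ and $n=1$. Let $E$ be the event that $S\ge Y/10+2$ or that all initial channels other than $L$ leave by time $1/2$. Then $\mathbb P^*(E)\ge p$ for some $p>0$ depending only on $\kappa$. For large $Y$ this follows from Chebyshev's inequality. For bounded $Y$ we have $R\le C+\kappa$ and $\mathbb P^*(E)\ge3^{-R}$.

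Let $E'$ be the event that, at time $1/2$, either $L$ is alone or more than $1/(8\delta)$ absorptions have occurred. The quantity $Y+h$ rises by at most $\delta$ per absorption and never rises otherwise. If $L$ is alone, its departure raises $Y+h$ from below $2$ to $M-\delta\ge3$, and so involves at least $1/\delta$ absorptions. In the real system $L$ leaves during $(1/2,1]$ with constant probability. Hence, if $\mathbb P^*(E')\ge p/4$, the interval is disturbed with probability at least $cp$.

Suppose instead that $\mathbb P^*(E')<p/4$. On $E\setminus E'$ there are at least $(Y+1)/20$ productive departures. This is clear if $S\ge Y/10+2$. Otherwise $Y-1\le S$ forces $Y<4$, and some departure was productive because $L$ is not alone.

Until the number of absorptions exceeds $1/(8\delta)$, the total size of the channels stays below $Y+2$. The Wald argument of Lemma 5, stopped at that point, gives $\mathbb E^*[A;(E')^c]\le C(Y+1)$. So for $K=C_\kappa(Y+1)$ with $C_\kappa$ large, the event $\{R+A>K\}\setminus E'$ has probability at most $p/4$. Then $\mathbb E^*N_K\ge p(Y+1)/40$, and (2) proves the lemma. ∎

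Now take any sequence of systems with $M\to\infty$ and $\delta M\to0$. Each round is followed by one departure, so the open gaps left at the ends of rounds, counted once per round, have rate $\langle RV\rangle$. By Lemmas 1 and 2,
$$\langle RV\rangle\le5M\langle G\rangle+m\big\langle(R-4Y-M)^+\big\rangle\le5M(M+1)+Cme^{-M}=o(m). \tag{5}$$

Call a departure *quiet* if it is $\frac18$-calm and involves at most $1/(8\delta)$ absorptions. After a quiet departure of size $s$, we have $h\le s+1/4$.

Let $F_b$ count the fragments in channels of size at most $b$. By Lemmas 2 and 10, these fragments are released $\frac18$-calmly at rate at least
$$c_\kappa\big(\langle F_b\rangle-Ce^{-\kappa}m\big)-16\,\delta M\,m .$$
Departures with more than $1/(8\delta)$ absorptions have rate at most $16\delta M$, and each releases at most $m$ fragments. Choosing $\kappa$ large, we obtain:

$(\ast)$ If $\langle F_b\rangle=\Omega(m)$, then these fragments are released at quiet departures at rate $\Omega(m)$.

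The fragments released at a departure form at least as many open gaps as their number minus the number of absorptions. Absorptions have rate at most $2M=o(m)$, so in $(\ast)$ the open gaps formed also have rate $\Omega(m)$.

Suppose that $\langle F\rangle=\Omega(m)$ along a subsequence, and apply $(\ast)$ with $b=1$. After a quiet departure $h\le5/4$. With probability at least $4^{-5}$, the next five requests all lie in $(1/4,1/2]$, and the round then ends by the fifth examination. In that case each open gap is either left unused or supplies a fragment to a channel of size at most $1/2$. By (5), such fragments are created at rate $\Omega(m)$. This rate equals $\langle F_{1/2}\rangle$.

Apply $(\ast)$ again, with $b=1/2$. After a quiet departure of such a channel $h\le3/4$, so the head request is blocked with probability at least $1/4$. All the open gaps are then left unused. This gives $\langle RV\rangle=\Omega(m)$, contradicting (5).

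Hence $\delta\langle F\rangle=o(M)$. By (1) and Lemma 1, $\langle Y\rangle=M-o(M)$. ∎

## 5. Algorithms

By Theorem 1, no scan rule avoids the collapse. We now change the admission rule. Fix $\tau\in(0,1]$ and ignore all gaps whose payload is at most $\tau$, both in deciding whether a request fits and in placing it. The last fragment of a channel may still be arbitrarily small.

**Theorem 4.** *Under this admission rule, for any ordering of the remaining gaps,*
$$\underline u\ge\frac{1-3/M}{1+\delta/\tau+\tau+3\delta}.$$
*In particular, $\tau=\sqrt\delta$ gives $\underline u\ge(1-3/M)/(1+2\sqrt\delta+3\delta)$.*

*Proof.* The proof of Lemma 1 is unchanged. Every fragment of a channel except the last has payload greater than $\tau$, so $F\le R+Y/\tau$. An ignored gap has length at most $\delta+\tau$, and between rounds the other gaps have total payload less than $1$. Hence
$$M\le Y+\delta(R+Y/\tau)+(\delta+\tau)G+1 .$$
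Now average, using $\langle R\rangle=2\langle Y\rangle$ and $\langle G\rangle\le\langle Y\rangle+1$. ∎

For fixed $\delta$, Theorems 2 and 4 show that sometimes delaying a request that would fit multiplies the throughput by a factor of order at least $\log M/\log\log M$.

## 6. Conclusions

For scan rules, the effect of a per-fragment cost $g$ is decided by comparing it with $\alpha^2$, which is much smaller than the request size $\alpha$. Well below that scale the cost is harmless. Well above it, guard bands occupy almost all of the spectrum.

The collapse bounds are asymptotic. Their constants are large, so they give no numerical prediction for a system of moderate size. We have not shown that the decay rates are sharp. The parking analogy suggests a utilization of order $1/\log(\delta M)$ for Linear Scan. The limiting utilization when $\delta M$ tends to a positive constant is also open.

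Finally, Theorems 1–3 do not cover algorithms such as best fit, which choose gaps after seeing the request size. It would be interesting to know whether such an algorithm can avoid the collapse while still admitting every request that fits.
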